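# The Order of a Cluster-DAG: How Many Variables Must Causal Discovery See at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests become unreliable as their conditioning sets grow. We determine how large these sets must be when a Cluster-DAG is available as background knowledge. The answer, which we call the order $\kappa$ of the Cluster-DAG, has an exact formula built from minimum cuts and an h-index recursion. It can be 1 even when some non-adjacent pair has only separators of linear size. The lower bound holds beyond independence tests: marginals of fewer than $\kappa+2$ variables do not determine the equivalence class. We give an algorithm that attains the order, and a second one that uses the least possible order on every instance. With latent confounders, computing the order is NP-hard, even for ancestral cluster graphs.

## 1 Introduction

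Constraint-based causal discovery recovers a graph from conditional independence (CI) tests. The *order* of a test is the size of its conditioning set. For discrete data, the number of strata grows exponentially with the order, so only tests of low order can be trusted.

Ruiz de Vargas et al. (2025) use a Cluster-DAG (C-DAG) as background knowledge in their Cluster-PC algorithm. They compare it with k-PC (Kocaoglu, 2023), which caps the order explicitly, and observe that a C-DAG limits conditioning sets implicitly. This suggests a question: **what is the smallest cap that a given C-DAG makes harmless?**

Two natural guesses are the number of potential parents and the size of a largest minimum separator. Both can be far too large. We prove the following.

- The smallest harmless cap $\kappa$ has an exact formula, computable in polynomial time (Theorem 1).
- Below this cap, no method based on marginals of the corresponding dimension can succeed, whether or not it uses CI tests (Theorem 2).
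- One algorithm attains $\kappa$ with a number of tests exponential only in the cluster size. It spends one test per potential parent of a single-variable cluster (Theorem 3).
- For any cap, a second algorithm finds exactly which edges are possible and which adjacencies are certain. It stops at the least order that identifies the instance at hand (Theorem 4).
- With bidirected edges, computing $\kappa$ is NP-hard (Theorem 5).

For example, let $m$ unrelated pathways of $s$ genes each affect one phenotype. Cluster-PC can reach order $ms-1$, while $\kappa=s-1$.

### 1.1 Related work

**Background knowledge.** C-DAGs were introduced for effect identification by Anand et al. (2023). Andrews et al. (2020) and Bang and Didelez (2023) study tiers. Ruiz de Vargas et al. (2025) and Schubert et al. (2026) use background knowledge during the search to save tests.

**Low-order tests.** Textor et al. (2015) treat order zero. The LOCI algorithm of Wienöbst and Liśkiewicz (2020) finds all edges that occur in some DAG agreeing with the tests up to order $k$. It is the closest work to ours. Our Algorithm 2 uses its deletion rule, and the one-cluster case of Theorem 4(i) is their theorem. Kocaoglu (2023) characterizes when two DAGs agree up to order $k$, and Lemma 2 is closely related to his k-closure construction. Sondhi and Shojaie (2019) justify small conditioning sets under a local separation assumption.

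**Research gap.** The low-order literature takes the cap as given or derives it from assumptions on the unknown graph. To our knowledge, the order that background knowledge makes necessary and sufficient has not been determined.

### 1.2 Preliminaries on separation and Markov equivalence

Let $V$ be a set of $n\ge2$ variables. Except in Section 3.3, the distribution is Markov and faithful to a DAG on $V$. Tests are answered by an oracle. Every vertex is its own ancestor. For $a,b\notin Z$, we write $a\sim b\mid Z$ for d-connection, with the convention $a\sim a\mid Z$. We use three standard facts.

**(F1)** Call a walk *open* given $Z$ if its colliders lie in $Z$ and its other vertices do not. Then $a\sim b\mid Z$ if and only if an open walk joins $a$ and $b$ (Koster, 2002). Equivalently, a path avoiding $Z$ joins them in the moral graph of $an(\{a,b\}\cup Z)$ (Lauritzen et al., 1990). In particular, adding edges preserves connections, and statements about an ancestral set can be read in the subgraph it induces.

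**(F2)** Let $\operatorname{sep}_G(a,b)$ be the least size of a d-separator, or $\infty$ if $a,b$ are adjacent. It is attained by a subset of $an(\{a,b\})$ and equals the minimum vertex cut in the moral graph of that set (Tian et al., 1998).

**(F3)** Two DAGs are Markov equivalent if and only if they share their skeleton and v-structures (Verma and Pearl, 1990). A CPDAG is a chain graph with chordal components, and the vertices of a component have the same parents. Its DAGs arise by orienting each component, independently, without cycles or v-structures (Andersson et al., 1997). Such an orientation can begin with any clique in any order (Tarjan and Yannakakis, 1984).

An *extension* of a partially directed graph is an acyclic orientation with no new v-structure. When extensions exist, one can be found in polynomial time (Dor and Tarsi, 1992). Meek's rules then give the MPDAG, which directs exactly the edges on which all extensions agree (Meek, 1995a).

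## 2 The order of a Cluster-DAG

**Definition 1 (Compatibility).** A C-DAG $G_C$ is a DAG on the blocks of a partition of $V$. An edge $x\to y$ is *permitted* if $x,y$ share a cluster or the cluster of $x$ is a parent of the cluster of $y$. A DAG is *compatible* if all its edges are permitted. We write $\Pi_C$ for the union of the parent clusters of $C$.

As in the Cluster-PC algorithm, a cluster arrow allows edges without requiring any. The target is the output of Cluster-PC: the MPDAG of the compatible DAGs that are Markov equivalent to the truth.

**Definition 2 (Explanations and order).** Write $G\equiv_kG'$ if the two graphs agree on all statements $a\sim b\mid Z$ with $|Z|\le k$. A *$k$-explanation* of $G$ is a compatible DAG $G'\equiv_kG$. Let $\kappa(G,G_C)$ be the least $k\geq 0$ such that every $k$-explanation of $G$ is Markov equivalent to $G$. The *order* of $G_C$ is
$$\kappa(G_C)=\max_{G\text{ compatible}}\kappa(G,G_C).$$

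To compute it, list the clusters in topological order and the variables of each cluster in any order. Let $B$ be the DAG of all permitted edges that point forward in this list.

**Definition 3 (Order of a cluster).** If $|C|\ge2$, put $\kappa_C=|C|+|\Pi_C|-2$.

Now let $C=\{y\}$ and $x\in\Pi_C$. Let $B_x$ be $B$ without the edge $x\to y$, and let $A_x=an_{B_x}(y)$. For each $u$ listed before $y$, define recursively
$$
\lambda_x(u)=
\begin{cases}
\operatorname{sep}_{B_x}(u,y), & u\in A_x,\\
\max\{h\ge0:\ \text{at least $h$ vertices $q\in pa_B(u)$ have }\lambda_x(q)\ge h\}, & u\notin A_x.
\end{cases}
$$
The second case is the h-index of the parents' values. Put $\kappa_C=\max_{x\in\Pi_C}\lambda_x(x)$, or $0$ if $\Pi_C$ is empty.

Reordering within clusters gives an isomorphic $B$, so $\kappa_C$ does not depend on the list.

**Theorem 1 (The exact order).** *For every C-DAG, $\kappa(G_C)=\max_C\kappa_C$. In particular, the order is computable in time polynomial in $n$.*

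The proof is in Appendix A.3. Cluster-PC runs up to order $|C|+|\Pi_C|-2$ at cluster $C$. Its worst-case order is therefore optimal when every cluster has at least two variables. For single-variable clusters, such as a treatment or an outcome, it can be far from optimal.

**Example 1 (Removing an edge without separating its endpoints).** Take single-variable clusters with the edge $x\to y$ and the paths
$$x\leftarrow u_i\leftarrow c_i\to y,\qquad i=1,\dots,m.$$
If only $x\to y$ is absent, every separator of $x$ and $y$ has at least $m$ elements. However, $\lambda_x(c_i)=\infty$, $\lambda_x(u_i)=1$ and $\lambda_x(x)=1$. The edges $c_i\to y$ also have value 1, and all others have value 0. Hence $\kappa=1$. Once the path $c_i\to u_i\to x$ is known, the test $u_i\perp y\mid c_i$ decides the edge $x\to y$, with $u_i$ acting as an instrument.

A test of order $k$ uses a marginal of $k+2$ variables. One might hope to extract more from these marginals than their independences. In the worst case this does not help.

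**Theorem 2 (Smaller marginals do not suffice).** *For a distribution that is Markov and faithful to a compatible DAG, the marginals of at most $\kappa(G_C)+2$ variables determine the target. For every $0\le k<\kappa(G_C)$, there are two finite discrete distributions that are Markov and faithful to non-equivalent compatible DAGs and have the same marginal on every set of at most $k+2$ variables.*

The proof is in Appendix A.4. The statement is nonparametric. For Gaussian distributions, pairs already determine the joint law.

### 2.1 Comparison to tiers

Treat the clusters, in topological order, as tiers. This amounts to adding every missing forward arrow to $G_C$. With tests of unlimited order, nothing is lost. Indeed, a DAG equivalent to the truth satisfies either form of knowledge exactly when its edges between clusters point as in the truth.

The missing arrows do affect the order. Every tier structure has order $n-2$, by Theorem 1 applied to the last two variables in the list.

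The gap also occurs on individual instances. Take the C-DAG $\{x\}\to M\to\{y\}$ with $|M|=n-2\ge2$, and let the truth consist of the paths $x\to v\to y$ for $v\in M$. Tests of order at most one exclude the edges inside $M$ and then force all the true edges. Under tiers, the extra edge $x\to y$ cannot be detected below order $n-2$ (Lemma 3).

## 3 Low-order causal discovery with C-DAGs

### 3.1 Attaining the order of the C-DAG

The first algorithm generalizes Example 1. It walks backward through the part of the graph already learned until it finds a suitable instrument.

**Algorithm 1.** Start with an empty graph $\hat G$ and process the clusters $C$ in topological order.

1. If $|C|\ge2$:
   - Test $x\perp y\mid(\Pi_C\cup S)\setminus\{x\}$ for all $y\in C$, $x\in(\Pi_C\cup C)\setminus\{y\}$ and $S\subseteq C\setminus\{x,y\}$.
   - Join the pairs that are never separated, and direct the edges from $\Pi_C$ into $C$.
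   - Orient v-structures using the separators found, and replace $\hat G$ by an extension of the result.
2. If $C=\{y\}$, list the earlier clusters internally in an order consistent with $\hat G$. For each $x\in\Pi_C$:
   - Set $u=x$. While $u\notin A_x$ and some $q\in pa_{\hat G}(u)$ has $\lambda_x(q)\le\lambda_x(x)$, replace $u$ by $q$.
   - If $u\in A_x$, let $Z\subseteq A_x$ be a minimum separator of $u$ and $y$ in $B_x$. Otherwise let $Z=pa_{\hat G}(u)$.
   - Add $x\to y$ if and only if $u$ and $y$ are dependent given $Z$.

Finally, keep only the directions of v-structures and of edges between clusters, and apply Meek's rules.

**Theorem 3 (Correctness of Algorithm 1).** *Algorithm 1 returns the target. At cluster $C$ its tests have order at most $\kappa_C$. Their number is $|\Pi_C|$ if $|C|=1$, and at most $2^{|C|}|C|(|C|+|\Pi_C|)$ otherwise.*

The proof is in Appendix A.2. If all clusters are single variables and $G_C$ has $m$ arrows, there are $2^m$ possible targets. The algorithm is then worst-case optimal in both the order and the number of tests.

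### 3.2 Cluster-LOCI

A particular DAG may be identified well below $\kappa(G_C)$. The sample may also force a cap at which it is not identified. One algorithm handles both situations.

**Definition 4 (Domination).** For $x\ne y$, write $x\preceq_ky$ if
$$c\sim x\mid Z\ \Longrightarrow\ c\sim y\mid Z$$
for every $Z\subseteq V\setminus\{x,y\}$ with $|Z|\le k$ and every $c\notin Z$.

This relation depends only on tests of order at most $k$. Taking $c=x$ shows that it implies $\operatorname{sep}(x,y)>k$.

**Algorithm 2 (Cluster-LOCI).** For $k=0,1,\dots$:

1. Perform all tests of order $k$.
2. Let $R_k$ consist of the permitted edges $x\to y$ with $x\preceq_ky$. Read two opposite edges as one undirected edge. Apply Meek's rules to obtain $M_k$.
3. For each $y$ and each maximal clique $N$ of its undirected neighbors in $M_k$ (with $N=\emptyset$ if there are none), choose an extension $D$ with $pa_D(y)=pa_{M_k}(y)\cup N$. For each $x\in pa_D(y)$, mark the pair $x,y$ *uncertain* if $D-(x\to y)\equiv_kD$.
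4. If no pair is uncertain, return $M_k$.

Step 3 needs no tests and, by Lemma 3, takes time polynomial in $n$. Round $k$ takes time $n^{k+O(1)}$.

**Theorem 4 (Cluster-LOCI is complete at every order).** *Let the true DAG $G$ be compatible with $G_C$. For every $k$:*

1. *(i) The edge-maximal $k$-explanations of $G$ are Markov equivalent, and $M_k$ is their MPDAG. Thus $x\to y$ occurs in some $k$-explanation exactly when $M_k$ contains $x\to y$ or $x-y$.*
2. *(ii) An adjacency of $M_k$ occurs in every $k$-explanation exactly when it is not marked uncertain.*

*The algorithm returns the target in round $\kappa(G,G_C)$. No algorithm that is correct on all compatible DAGs can use a smaller cap on $G$.*

The proof is in Appendix A.5.

**Comparison to pairwise knowledge.** Part (i) depends on the cluster structure and fails for a single forbidden edge. Forbid only $z\to x$, let the truth be $z\to y\to x$, and take $k=0$. The truth is a maximal explanation, and so is a complete DAG with source $x$.

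### 3.3 Latent confounding

A C-ADMG also has bidirected edges, which permit confounding between clusters. Definition 2 carries over with m-separation and compatible ADMGs. A new obstacle appears: edges that force a large separator may together form an inducing path, after which no separator exists.

**Theorem 5 (Hardness with latent confounders).** *Deciding whether a C-ADMG has order at least $K$ is NP-hard, even if it is ancestral and all its clusters are single variables.*

The proof is in Appendix A.6.

## 4 Conclusion

Without latent confounding, the missing arrows of a C-DAG add nothing to tiers when tests are unrestricted. Their benefit is to reduce the number of variables that must be examined jointly. We determined this number exactly and gave algorithms that are optimal in order, both in the worst case and on every instance.

All results concern exact independence information. A test through a distant instrument may have little power, so the lowest order need not give the lowest finite-sample error. That trade-off remains open.

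## References

- Anand, Ribeiro, Tian and Bareinboim (2023). Causal effect identification in cluster DAGs. *AAAI*.
- Andersson, Madigan and Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*
- Andrews, Spirtes and Cooper (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*.
- Bang and Didelez (2023). Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*.
- Dor and Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. UCLA technical report.
- Garey and Johnson (1979). *Computers and Intractability*.
- Geiger and Pearl (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.*
- Kocaoglu (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.
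- Koster (2002). Marginalizing and conditioning in graphical models. *Bernoulli*.
- Lauritzen, Dawid, Larsen and Leimer (1990). Independence properties of directed Markov fields. *Networks*.
- Meek (1995a). Causal inference and causal explanation with background knowledge. *UAI*.
- Meek (1995b). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Richardson and Spirtes (2002). Ancestral graph Markov models. *Ann. Statist.*
- Ruiz de Vargas, Padh and Kilbertus (2025). Cluster-DAGs as powerful background knowledge for causal discovery. arXiv:2512.10032.
- Schubert, Aslanidis, Claassen and Magliacane (2026). Integrating background knowledge for scalable causal discovery. arXiv:2607.10456.
- Sondhi and Shojaie (2019). The reduced PC-algorithm. *JMLR*.
- Spirtes and Richardson (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
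- Tarjan and Yannakakis (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.*
- Textor, Idelberger and Liśkiewicz (2015). Learning from pairwise marginal independencies. *UAI*.
- Tian, Paz and Pearl (1998). Finding minimal d-separators. UCLA technical report.
- van der Zander, Liśkiewicz and Textor (2019). Separators and adjustment sets in causal graphs. *Artificial Intelligence*.
- Verma and Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- Wienöbst and Liśkiewicz (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.

## A Lemmas and proofs

### A.1 Edges that low-order tests cannot see

**Lemma 1 (Adding a sink).** *Let $v$ be a sink of $G$, with $v\notin Z$ and $a,b\notin Z\cup\{v\}$.*

- *(a) $a\sim b\mid Z$ holds in $G$ if and only if it holds in $G-v$.*
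- *(b) $a\sim v\mid Z$ if and only if $a\sim q\mid Z$ for some $q\in pa(v)\setminus Z$.*
- *(c) $a\sim b\mid Z\cup\{v\}$ if and only if either $a\sim b\mid Z$, or both $a\sim v\mid Z$ and $b\sim v\mid Z$.*

*Proof.* Every interior visit to $v$ is a collider, so a walk that is open given $Z$ has no such visit. This gives (a) and (b). For (c), cut a walk through $v$ at its first and last visits. Conversely, join two open walks at $v$. ∎

**Lemma 2 (Ancestors).** *If $u\ne y$ is an ancestor of $y$ and $\operatorname{sep}(u,y)>k$, then $u\preceq_ky$. In particular, this holds for every parent of $y$.*

*Proof.* Let $|Z|\le k$ and $u,y\notin Z$. Take an open walk from $c$ to $u$ and continue along a directed path to $y$. If that path avoids $Z$, we are done. Otherwise turn around at its first vertex in $Z$, return to $u$, and append an open walk from $u$ to $y$. At both junctions $u$ is a non-collider. ∎

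**Lemma 3 (Hidden edges).** *Let $x,y$ be non-adjacent in $G$, with $y\notin an_G(x)$, and let $G^+=G+(x\to y)$. Let $T$ be the smallest set that contains $x$ and contains $pa_G(u)$ for every $u\in T\setminus an_G(y)$. The following are equivalent:*

- *(a) $G^+\equiv_kG$;*
- *(b) $\operatorname{sep}_G(u,y)>k$ for all $u\in T$;*
- *(c) $x\preceq_ky$ in $G$.*

*Proof.* (a)⇒(b). Suppose $Z$ separates $u\in T$ from $y$ in $G$, with $|Z|\le k$. By (F2), take $Z\subseteq an_G(\{u,y\})$. There is a directed path from $u$ to $x$ whose vertices after $u$ lie outside $an_G(y)$. These vertices are not ancestors of $u$ either, so the path avoids $Z$. Appending $x\to y$ connects $u$ and $y$ in $G^+$, contradicting (a).

(b)⇒(c). We show $u\preceq_ky$ for all $u\in T$, in topological order. For $u\in an_G(y)$, use Lemma 2. Otherwise take an open walk from $c$ to $u$. If it ends with $q\to u$, then $q\in T\setminus Z$ and $c\sim q\mid Z$, so $c\sim y\mid Z$ by induction. If it does not, append an open walk from $u$ to $y$. The junction is a non-collider.

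(c)⇒(a). Add the vertices one at a time in a topological order of $G^+$. By Lemma 1, the statements of order at most $k$ at each stage are determined by those of the previous stage and by the new vertex's parents. The parents differ only at $y$. By Lemma 1(b), the extra parent contributes $c\sim y\mid Z$ only if $x\notin Z$ and $c\sim x\mid Z$. By (c), this connection already holds in $G$. So the graphs agree at every stage. ∎

### A.2 Proof of Theorem 3

Let $W$ be the union of the processed clusters. We show by induction that $\hat G$ is compatible and Markov equivalent to $G[W]$. The set $W$ is ancestral. Replacing $G[W]$ by $\hat G$ therefore preserves acyclicity, compatibility, the skeleton and the v-structures. So we may assume $G[W]=\hat G$.

*Case $|C|\ge2$.* Consider a tested pair that is non-adjacent in $G$, named so that $y\in C$ and $x$ is not a descendant of $y$. Put $S=pa_G(y)\cap C$. Then $(\Pi_C\cup S)\setminus\{x\}$ contains all parents of $y$ and no descendant of $y$, so it separates the pair. The skeleton is thus correct.

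An unshielded triple with its middle in $C$ either has both ends in $\Pi_C$, and is then a collider, or has a recorded separator of its ends. So the v-structures are correct. An extension exists, namely $G[W\cup C]$, and every extension continues the induction. The bounds on order and number are immediate.

*Case $C=\{y\}$.* Choose the list so that $G\subseteq B$; the variables after $y$ do not affect $\lambda_x$. Put $k=\lambda_x(x)$, which is finite. The loop ends at a vertex $u$ with $\lambda_x(u)\le k$.

If $u\in A_x$, then $|Z|=\lambda_x(u)\le k$. Otherwise every member of $Z=pa_G(u)$ has value at least $k+1$. There are at most $k$ of them, since otherwise $\lambda_x(u)\ge k+1$.

Suppose $x\to y$ is absent, so that $G\subseteq B_x$. If $u\in A_x$, then $Z$ separates $u$ and $y$ in $B_x$, hence in $G$. If $u\notin A_x$, then $y$ is neither a descendant nor a parent of $u$, so $pa_G(u)$ separates them.

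Suppose $x\to y$ is present. The loop traced a directed path from $u$ to $x$. Its vertices after $u$ lie outside $A_x$ and are descendants of $u$, so they avoid $Z$ in both cases. Appending $x\to y$ gives an open path. The test therefore decides the edge. ∎

### A.3 Proof of Theorem 1

Theorem 3 gives $\kappa(G_C)\le\max_C\kappa_C$. For the converse, fix a cluster $C$ and $0\le k<\kappa_C$. We construct compatible DAGs $G$ and $G^+=G+(x\to y)$ with $G^+\equiv_kG$, in which $y$ is a sink. Their skeletons differ, so $\kappa(G_C)>k$.

If $|C|\ge2$, choose $x,y\in C$. Let $G$ consist of the edges from every other vertex of $C\cup\Pi_C$ to both $x$ and $y$. Then $\operatorname{sep}_G(x,y)=\kappa_C$, and every other member of $T$ is adjacent to $y$. Lemma 3 applies.

If $C=\{y\}$, choose $x$ with $\lambda_x(x)>k$, and let $U=\{u:\lambda_x(u)>k\}$. Let $G$ consist of

- the edges of $B_x$ with head in $A_x$, and
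- the edges of $B_x$ with tail in $U$ and head in $U\setminus A_x$.

Then $y$ is a sink, $an_G(y)=A_x$, and $T\subseteq U$. By Lemma 3, it suffices to show $\operatorname{sep}_G(u,y)>k$ for all $u\in U$.

For $u\in U\cap A_x$, this follows from (F2), because $G[A_x]=B_x[A_x]$. A vertex $u\in U\setminus A_x$ has at least $k+1$ parents in $U$. Any $Z$ of size at most $k$ misses one of them, say $q$. By induction along the list, $q\sim y\mid Z$. Prefixing $u\leftarrow q$ gives $u\sim y\mid Z$.

Finally, Definition 3 requires only polynomially many minimum cuts. ∎

### A.4 Proof of Theorem 2

The first claim holds because these marginals decide all tests of order at most $\kappa(G_C)$. For the second, take $G\equiv_kG^+$ from Appendix A.3. Put $W=V\setminus\{y\}$ and $Q=pa_{G^+}(y)$.

A *matched pair* consists of finite discrete distributions $P$ and $P^+$, Markov to $G$ and $G^+$ respectively, whose marginals of at most $k+2$ variables agree.

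We use the product method of Geiger and Pearl (1993). An independent product of matched pairs, with each variable becoming a tuple, is a matched pair. It retains every conditional dependence of its factors. Let $P_0$ be a binary distribution that is Markov and faithful to $G$ (Meek, 1995b). Then $(P_0,P_0)$ is a matched pair exhibiting every connection of $G$.

It therefore suffices to find, for each connection of $G^+$ that is absent from $G$, a matched pair in which $P^+$ has the corresponding dependence. By Lemma 1(a), such a connection involves $y$. Steps 1 and 2 treat $c\sim y\mid Z$. Step 3 treats conditioning on $y$.

**Step 1: disjoint paths.** Suppose $c\sim y\mid Z$ holds in $G^+$ but not in $G$. By Lemma 1(b), $x\notin Z$ and $c\sim x\mid Z$ in $G$. Let $\Gamma$ be the moral graph in $G$ of $Y=an_G(\{c,y\}\cup Z)$. The vertices $c$ and $y$ lie in different components of $\Gamma-Z$.

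Take a d-connecting path from $c$ to $x$, and let $u$ be its last vertex in $Y$. Since $Y$ is ancestral and contains every collider of the path, the remainder is directed from $u$ to $x$. Hence $u\in T\setminus Z$, and $\operatorname{sep}_G(u,y)>k$ by Lemma 3. Skipping the colliders gives a path $\pi_0$ from $c$ to $x$. It stays in the component of $c$ in $\Gamma-Z$ up to $u$, and outside $Y$ afterward.

By (F2) and Menger's theorem, $\Gamma$ contains $k+1$ internally disjoint paths from $u$ to $y$. Each meets $Z$. From each, keep the segment that starts at its last vertex in $Z$ and ends at the first parent of $y$ from there on. Call these segments $\pi_1,\dots,\pi_{k+1}$. They lie in the union of $Z$ and the component of $y$, so they avoid $\pi_0$.

We now have $k+2$ vertex-disjoint paths from $\{c\}\cup Z$ to $Q$, possibly of length zero. Together they contain exactly $k+1$ vertices of $Z$. Every edge on them lies within $\{v\}\cup pa_G(v)$ for some $v\in an_G(Q\cup\{c\}\cup Z)$. Assign each edge to one such $v$.

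**Step 2: a dependence invisible in small marginals.** Give each vertex on these paths an independent uniform label in $\{1,\dots,d\}$. Give every $v\in W$ a binary flag. It equals 1 exactly when all parents of $v$ have flag 1 and each edge assigned to $v$ has equal labels at its ends. The variable $v$ consists of its flag and its label, if it has one. This distribution is Markov to $G[W]$.

All flags in $Q\cup\{c\}\cup Z$ equal 1 exactly when the labels are constant along each path. Each choice $t\in\{1,\dots,d\}^{k+2}$ of these constants determines a value $q_t$ of $Q$ and a value $r_t$ of $(c,Z)$. Both sets meet every path, so
$$\Pr\big(Q=q_t,\ (c,Z)=r_{t'}\big)>0\iff t=t'.$$
The joint probability matrix of $Q$ and $(c,Z)$ therefore has rank at least $d^{k+2}$.

On functions $\delta(Q)$, impose the linear conditions
$$\mathbb E[\delta\mid Z]=0,\qquad \mathbb E[\delta\mid S]=0\quad\text{for all }S\subseteq W\text{ with }|S|\le k+1.$$
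Each of these conditioning sets contains at most $k+1$ labels. With the graph fixed, there are thus $O(d^{k+1})$ conditions. For large $d$, the rank bound yields a solution with $\mathbb E[\delta\mid c,Z]\not\equiv0$. Scale it so that $|\delta|\le\frac12$.

Let $y$ be binary, with
$$P(y=1\mid W)=\tfrac12,\qquad P^+(y=1\mid W)=\tfrac12+\delta(Q).$$
This is a matched pair, and $c$ and $y$ are dependent given $Z$ under $P^+$.

**Step 3: conditioning on $y$.** Suppose $a\sim b\mid Z\cup\{y\}$ holds only in $G^+$. By Lemma 1, $Z$ separates $a$ and $b$, while both are connected to $y$ given $Z$ in $G^+$.

For each of $a$ and $b$, either Step 2 or $(P_0,P_0)$ gives a matched pair with binary $y$ that exhibits this dependence. Let $z_1$ and $z_2$ be values of $Z$ at which they do so. Take the product of the two pairs and replace the sink $(y_1,y_2)$ by the bit $y=y_1y_2$. The result is still a matched pair.

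Work under $P^+$, conditionally on $Z=(z_1,z_2)$. Neither $y_1$ nor $y_2$ is constant, so $y$ depends on both $a$ and $b$. Choose indicator functions $f(a)$ and $g(b)$ whose means change with $y$. If $a$ and $b$ were independent given $y$, then
$$\operatorname{Cov}(f,g)=\operatorname{Var}(y)\,\big(\mathbb E[f\mid y{=}1]-\mathbb E[f\mid y{=}0]\big)\big(\mathbb E[g\mid y{=}1]-\mathbb E[g\mid y{=}0]\big)\ne0.$$
This contradicts $a\perp b\mid Z$. Hence $a$ and $b$ are dependent given $Z\cup\{y\}$. ∎

### A.5 Proof of Theorem 4

**Part (i).** All $k$-explanations have the same relation $\preceq_k$. By Lemma 2, their edges lie in $R_k$. Let $D$ be a maximal one.

*Every edge $x\to y$ of $R_k$ is an adjacency of $D$.* Suppose not. If $y\notin an_D(x)$, Lemma 3 lets us add $x\to y$. If $y\in an_D(x)$, acyclicity of $G_C$ puts $x$ and $y$ in one cluster. Since $\operatorname{sep}_D(x,y)>k$, Lemmas 2 and 3 let us add $y\to x$. Both cases contradict maximality.

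*If $a\to v\leftarrow b$ is a v-structure of $D$, then $v\to a$ is not in $R_k$.* Otherwise $v$ and $a$ share a cluster, so $b\to a$ is permitted. Let $c\sim b\mid Z$, with $|Z|\le k$ and $a,b\notin Z$. If $v\notin Z$, then $b\preceq_kv\preceq_ka$ gives $c\sim a\mid Z$. If $v\in Z$, appending $b\to v\leftarrow a$ gives the same conclusion. Thus $b\to a$ lies in $R_k$, contradicting the previous paragraph.

So every maximal explanation is an extension of $R_k$, and they are all Markov equivalent. Conversely, every extension is compatible and equivalent to $D$. It is therefore an explanation with as many edges as each maximal one, and so is maximal. This proves (i).

**Structure of $M_k$.** As with tiers (Bang and Didelez, 2023), $M_k$ has the properties in (F3). To see this, give each cluster two new non-adjacent parents of all its variables. In the augmented $D$, every new edge and every edge between clusters belongs to a v-structure. Its equivalence class therefore consists exactly of the augmentations of the compatible DAGs equivalent to $D$. So $M_k$ is the restriction to $V$ of a CPDAG in which all new edges are directed. A chordal graph has at most $n$ maximal cliques, so Step 3 is polynomial.

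**Part (ii).** A marked pair is absent from an explanation by construction. Conversely, suppose an explanation $G'$ lacks an adjacency of $M_k$. Extend it to a maximal explanation $D$, and write that edge as $e=(x\to y)$. Since $G'\subseteq D-e\subseteq D$, (F1) shows that $D-e$ is an explanation.

The equivalence class of $D-e$ depends on $D$ only through $pa_D(y)$. Indeed, its v-structures are those of $D$ that do not use $e$, together with $x\to w\leftarrow y$ for the common neighbors $w\notin pa_D(y)$.

Write $pa_D(y)=pa_{M_k}(y)\cup N_0$, where $N_0$ is a clique of undirected neighbors of $y$. If $N_0$ is maximal, Step 3 marks the pair. Otherwise take a maximal clique $N\supsetneq N_0$. Choose extensions $D_1$ and $D_2$ that agree outside the component of $y$ and on $N_0$, and whose orders on that component begin with
$$N_0,\ y\qquad\text{and}\qquad N_0,\ N\setminus N_0,\ y,$$
respectively.

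The graph $D_1-e$ is equivalent to $D-e$, so $\operatorname{sep}_{D_1-e}(x,y)>k$. Its subgraph on the ancestors of $\{x,y\}$ is contained in $D_2-e$, so $\operatorname{sep}_{D_2-e}(x,y)>k$. Moreover, $D_2-e$ contains $x\to w\to y$ for any $w\in N\setminus N_0$. Lemmas 2 and 3 give $D_2-e\equiv_kD_2$. Hence the pair is marked at $N$.

**Stopping.** By (ii), no pair is marked exactly when every explanation is maximal. By (i), this holds exactly when all explanations are Markov equivalent, that is, when $k\ge\kappa(G,G_C)$. Then $M_k$ is the target. Under a smaller cap, some non-equivalent compatible DAG gives the same answer as $G$ to every test. ∎

### A.6 Proof of Theorem 5

We use the following facts about ancestral graphs.

- The walk criterion of (F1) holds for m-separation (Koster, 2002).
- A separable pair has a separator among its ancestors (van der Zander et al., 2019).
- A pair is inseparable exactly when an inducing path joins it, and adding edges between such pairs gives an equivalent maximal ancestral graph (Richardson and Spirtes, 2002).
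- Two maximal ancestral graphs are equivalent if they agree on adjacencies, unshielded colliders, and colliders on common discriminating paths (Spirtes and Richardson, 1996). The status of each such collider can be read from any separator of the path's endpoints.

Consequently, if every separable pair in every compatible graph has a separator of size less than $K$, then the order is less than $K$.

**Construction.** We reduce from Monotone SAT, in which each clause has only positive or only negative literals (Garey and Johnson, 1979). Given $r$ variables and $m$ clauses, put $t=2r+1$ and $K=t(m+1)$. The C-ADMG has single-variable clusters and consists of:

- the edge $x\leftrightarrow y$;
- for each variable $i$, the edges $x\leftrightarrow a_i\leftrightarrow b_i\leftrightarrow y$, $\ a_i\to y$ and $b_i\to x$;
- $t$ copies $w$ of each positive clause, with $w\to y$ and $w\to b_i$ for each of its variables $i$;
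- $t$ copies $w$ of each negative clause, with $w\to x$ and $w\to a_i$ for each of its variables $i$;
- $t$ padding vertices $p$, with $x\leftarrow p\to y$.

This graph is ancestral, and its compatible graphs are its edge subgraphs.

**Satisfiable case.** Fix a satisfying assignment. Let $G$ contain all directed edges, the path $x\leftrightarrow a_i\leftrightarrow b_i$ for each true $i$, and the path $a_i\leftrightarrow b_i\leftrightarrow y$ for each false $i$. No collider path joins $x$ and $y$, so the set of all other vertices separates them.

Let $Z$ be any separator. It contains all padding vertices. Let $w$ be a copy of a positive clause with true variable $i$. The path $x\leftrightarrow a_i\to y$ forces $a_i\in Z$. If $w\notin Z$, then one of
$$x\leftarrow b_i\leftarrow w\to y,\qquad x\leftrightarrow a_i\leftrightarrow b_i\leftarrow w\to y$$
is open. So $w\in Z$. Negative clauses are symmetric, and hence $|Z|\ge K$.

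Now let $Z$ be any set with $|Z|<K$. In $G$, some walk from $x$ to $y$ is open given $Z\setminus\{x,y\}$. Both vertices are sinks, so this walk has arrowheads at both ends and no interior visit to either. It can replace the edge $x\leftrightarrow y$ in any walk open given $Z$. Thus $G\equiv_{K-1}G+(x\leftrightarrow y)$. These graphs are not Markov equivalent, so the order is at least $K$.

**Unsatisfiable case.** Let $G$ be any compatible graph.

First consider a separable pair other than $\{x,y\}$, and take a separator among its ancestors. It contains neither $x$ nor $y$. The ancestral set omits one of them, so each padding vertex is a source with at most one neighbor there and can be dropped. At most $2r+tm<K$ vertices remain.

Now suppose $x$ and $y$ are separable. Call $i$ *active* if $G$ contains $a_i\to y$, $b_i\to x$ and $a_i\leftrightarrow b_i$. Call an active $i$ *true* if $x\leftrightarrow a_i$ is present, and *false* if $b_i\leftrightarrow y$ is present. No $i$ is both, since that would give an inducing path. Some clause is not satisfied by this partial assignment. By symmetry, assume it is positive.

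Let $Z$ consist of the padding vertices, the copies of all other clauses, and those $a_i$ and $b_i$ that have a child in $G$. Then $|Z|\le tm+2r<K$.

Suppose a path m-connects $x$ and $y$ given $Z$. A childless $a_i$ or $b_i$ would block it. So every $a_i$ or $b_i$ on the path lies in $Z$ and is a collider. Follow the path from $x$ to the next vertex of another type. Sources in $Z$ block the path, so that vertex is $y$ or a copy $w$ of the chosen clause. The initial segment is therefore one of
$$x\leftrightarrow y,\qquad x\leftrightarrow a_i\leftrightarrow b_i\leftrightarrow y,\qquad x\leftrightarrow a_i\leftrightarrow b_i\leftarrow w,$$
with $i$ active. The first two contradict separability. The third gives the chosen clause a true variable. Hence $Z$ separates $x$ and $y$, and the order is less than $K$. ∎
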